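\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{property}{Property}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{Almost-Linear-Time Approximation and Coresets\\ for the Known Rotation Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

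\IEEEtitleabstractindextext{%
\begin{abstract}
Once the camera orientations are known, all camera positions and scene points can be estimated together by minimising the largest reprojection error. This \emph{known rotation problem} is quasiconvex, but its dimension grows with the scene. We prove that it can be approximated in almost-linear time on every visibility graph. Consider $m$ observations that relate $n$ cameras and points, with bounded field of view and well-conditioned intrinsics. Let $\delta_\Delta$ be the least error among reconstructions whose depths differ by a factor of at most $\Delta$. Assume that $\delta_\Delta\le1$ in normalised image coordinates, and that $\Delta$ and $1/\epsilon$ are at most polynomial in $m$. Our deterministic algorithm takes $m^{1+o(1)}/\epsilon^2$ arithmetic operations, and returns a reconstruction with error at most $\delta_\Delta+\epsilon$ and depth ratio at most $2\Delta$. It needs no initial estimate, and no assumption on parallax or rigidity. Within the same time, a randomised step extracts a coreset of $O(n\log n)$ observations whose own depth-constrained optimum certifies this accuracy. Some instances require $n$ observations. Finally, we prove that a subpolynomial dependence on $1/\epsilon$ would yield an almost-linear-time algorithm for all polynomially bounded sparse linear programs, at inverse polynomial accuracy. The algorithms also apply to $\ell_\infty$ translation averaging.
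\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{G}{lobal} structure-from-motion systems first estimate the orientations of the cameras, and then recover all positions at once~\cite{glomap,survey}. Some SLAM systems close loops in the same way~\cite{slam}. The second stage can have millions of unknowns. It is therefore natural to ask whether it can be solved with a global guarantee in roughly the time needed to read the measurements.

In the \emph{known rotation problem}, we seek the camera centres and scene points that minimise the largest reprojection error~\cite{hs,kahl}. Like triangulation, resectioning and homography fitting, it is quasiconvex. Those problems have a fixed number of unknowns, whereas this one has three for each camera and each point.

The standard solvers reduce the problem to a sequence of convex programs~\cite{kahl,ke,olsson,agarwal}. With $m$ observations, an interior point method may need about $\sqrt m$ linear solves for each program. Even when the programs are linear, general-purpose bounds such as those of~\cite{cls,dense} are at least quadratic in the number of unknowns. Proximal splitting~\cite{eriksson} and resection-intersection~\cite{resint} are faster in practice, but we know of no near-linear bound for them, and large loop closures remain expensive~\cite{slam}.

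Zhang and Chin~\cite{zc} approached large-scale triangulation through \emph{coresets}, following a suggestion of Li~\cite{li}. They closed by asking for provable approximation algorithms for the rest of the quasiconvex family. Their method faces two obstacles on the known rotation problem. First, it adds one observation per solve, and here a coreset may have to contain every observation (Sec.~\ref{sec:size}). Second, a given 3D displacement causes very different image motions at different depths. In triangulation, unequal image motions already force them to leave some iterations uncounted (their Condition~2). In a whole reconstruction, the depths can span many orders of magnitude, and they are themselves unknown.

\subsection{Contributions}

Suppose that the field of view and the conditioning of the intrinsics are bounded. Let $n$ be the number of cameras and points, and let $\delta_\Delta\le1$ be the least error achievable with depth ratio at most $\Delta$. For $\Delta$ and $1/\epsilon$ at most polynomial in $m$, we prove the following.
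\begin{itemize}
\item A reconstruction with error at most $\delta_\Delta+\epsilon$ and depth ratio at most $2\Delta$ can be found deterministically in time $m^{1+o(1)}/\epsilon^2$ (Theorem~\ref{thm:main}). To our knowledge, this is the first almost-linear bound for the known rotation problem, or for $\ell_\infty$ translation averaging~\cite{simmotion}, on arbitrary graphs.
\item A coreset of $O(n\log n)$ observations that certifies this accuracy can be found within the same time, with high probability (Theorem~\ref{thm:coreset}). The size does not depend on $m$, $\epsilon$ or $\Delta$, and is optimal up to the logarithm.
\item At inverse polynomial accuracy, the problem is as hard as general sparse linear programming (Theorem~\ref{thm:hard}). The power of $1/\epsilon$ therefore cannot be replaced by a logarithm unless linear programs can be solved in almost-linear time.
\item For a fixed inlier threshold, the same time bound covers all the solves in an adaptive sequence of outlier deletions (Theorem~\ref{thm:outlier}).
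\end{itemize}

Our algorithm translates whole groups of cameras and points, which it selects with the dynamic cut structure of van den Brand et al.~\cite{cuts}. Descending a potential by many cheap steps of this kind is an idea from almost-linear-time flow algorithms~\cite{flow,cuts}. Li and Wice~\cite{liwice} have also used the structure outside an interior point method, and Chen and Ye~\cite{chenye} reduced certain vector-valued flow problems to scalar ones. The structure allows one scalar weight per edge. This does not suit the usual barrier for a viewing cone, which is much steeper across the surface of the cone than along it. Our main new ingredient is a \emph{nonconvex} penalty for which one weight per observation suffices, and which admits a steep descent direction at every depth scale (Lemma~\ref{lem:descent}). It uses exponential penalties in the manner of~\cite{pst}.

The results are theoretical. The overhead of the cut structure is large, and we make no claim about practical speed.

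\section{Background}\label{sec:background}

Let $\bx\in\mathbb R^{3n}$ collect the positions $\bx_1,\dots,\bx_n$ of all cameras and points. Let $\cX$ be the set of $m$ observations. Observation $e=(i,j)$ states that camera $i$, with intrinsics $\mathbf K_i$ and rotation $\mathbf R_i$, sees point $j$ at $\bu_e\in\mathbb R^2$. The observations are the edges of a simple graph, which we take to be connected. Put
\begin{align}
\bB_e\bx=\bx_j-\bx_i,\qquad
\bM_e=\begin{bmatrix}\mathbf I_2&-\bu_e\\ \mathbf 0&1\end{bmatrix}\mathbf K_i\mathbf R_i .
\end{align}
Write $\bM_e\bB_e\bx=(\ba,s)\in\mathbb R^2\times\mathbb R$. The \emph{depth} of the observation is $s_e(\bx)=s$. For $s>0$, its reprojection error is $r_e(\bx)=\|\ba\|_p/s$, where $p\in\{1,2,\infty\}$ is fixed. Norms without a subscript are Euclidean or spectral.

All that we use about the matrices is
\begin{align}\label{equ:chi}
\|\bM_e\|\le\chi,\qquad \|\bM_e^{-1}\|\le\chi
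\end{align}
for a constant $\chi$. For calibrated cameras in normalised coordinates, we can take $\chi=1+\max_e\|\bu_e\|$. Translation averaging is another case. There, all vertices are cameras, and $\bM_e$ rotates the measured direction from $i$ to $j$ onto the third axis. Then $\chi=1$, and for $p=2$ the error $r_e$ is the tangent of the angular error.

For $\Delta\ge1$ and $\cC\subseteq\cX$, define
\begin{align}\label{equ:krot}
\delta_\Delta(\cC)=\min_{\bx}\max_{e\in\cC}\;r_e(\bx)
\quad\text{subject to}\quad 1\le s_e(\bx)\le\Delta\;\;\forall e\in\cC .
\end{align}
The value is $\infty$ if the constraints cannot be met. The errors are invariant to scaling, so the constraint only bounds the \emph{depth ratio} $\max_e s_e/\min_e s_e$. In particular, $\delta_\Delta(\cX)$ equals the usual global minimum $\delta^*$ whenever some global minimiser has depth ratio at most $\Delta$.

Throughout, we assume~\eqref{equ:chi}, $0<\epsilon\le1$, and $\Delta,1/\epsilon\le m^{O(1)}$. Time is measured in arithmetic operations, including elementary functions. The notation $\tilde O$ hides powers of $\log m$. We rely on the following two published results.

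\begin{property}[Dynamic cuts; {\cite[Def.~5.2 and Thm.~5.4]{cuts}}]\label{prop:cuts}
Consider a graph on $n$ vertices with at most $m$ edges and capacities $m^{-O(1)}\le\omega_e\le m^{O(1)}$. Let $\gamma\in\mathbb R^n$ have zero sum and polynomially bounded entries. There is a deterministic data structure that stores a vector $y\in\mathbb R^n$, initially zero, and supports inserting or deleting an edge, adding opposite amounts to two entries of $\gamma$, and reading an entry of $y$. It exposes numbers $\Gamma\le0$ and $U>0$, which describe an implicit vertex set $S$ with
\begin{align}\label{equ:cut}
\sum_{i\in S}\gamma_i=\Gamma,\qquad
\sum_{e\text{ crossing }S}\omega_e\le U,\qquad
\frac{\Gamma}{U}\le\frac1\alpha\min_{v\in\mathbb R^n}\frac{\gamma^{\top}v}{\sum_{e=(i,j)}\omega_e|v_j-v_i|},
\end{align}
where $1\le\alpha\le m^{o(1)}$. A \emph{toggle} adds $1/U$ to $y$ on $S$. It reports a set of edges that includes every edge for which $\omega_e(y_j-y_i)$ has changed by at least $1/2$ since the edge was inserted or last reported. Initialisation takes time $m^{1+o(1)}$, each operation takes amortised time $m^{o(1)}$, and $T$ toggles report at most $Tm^{o(1)}$ edges in total.\qed
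\end{property}

We have fixed the detection threshold of~\cite{cuts} at $1/2$, and the toggle size at its largest permitted value.

For a matrix $\bA$ of full column rank with rows $\ba_i^\top$, the \emph{$\ell_1$ Lewis weights}~\cite{cp} are defined by $\tau_i^2=\ba_i^\top(\sum_k\ba_k\ba_k^\top/\tau_k)^{-1}\ba_i$. Zero rows have weight zero and are left out of the sum. Write $v^+=\max(v,0)$ and $v^-=\max(-v,0)$.

\begin{property}[One-sided sampling; {\cite[Sec.~3]{mmr}}]\label{prop:sample}
There is an absolute constant $c_0$ for which the following holds. Let $\pi_i\ge c_0\tau_i\log(L/f)$ for all $i$, where $L=\sum_i\pi_i$. Draw $L$ rows independently with probabilities $\pi_i/L$, and let $\nu_i$ be the number of draws of row $i$ divided by $\pi_i$. With probability at least $1-f$,
\begin{align}
\Big|\sum_i(\nu_i-1)(\bA\by)_i^+\Big|\le\tfrac18\|\bA\by\|_1\qquad\text{for all }\by .
\end{align}
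\end{property}

\section{Approximation Algorithm}\label{sec:alg}

We describe a test for one error level $\delta\in[0,1]$. Sec.~\ref{sec:conv} proves that it is correct, and Sec.~\ref{sec:runtime} bounds its runtime and combines it with bisection.

\subsection{Main Operation}

We have $\delta_\Delta(\cX)\le\delta$ exactly when some $\bx$ puts every $\bM_e\bB_e\bx$ in the convex frustum
\begin{align}
\cF=\{(\ba,s):\|\ba\|_p\le\delta s,\;1\le s\le\Delta\}.
\end{align}
Let $c\ge1$ be the absolute constant of Lemma~\ref{lem:stable} below, and set
\begin{align}\label{equ:params}
\beta=\frac1{\log_2(2\Delta)},\quad
\Lambda=\frac{3000m}{\beta},\quad
q=\lceil5\ln(8\Lambda)\rceil,\quad
\lambda=\frac q\epsilon,\quad
\kappa=\frac{\beta}{12c\chi^2\lambda},\quad
\xi=\frac{\kappa}{18\alpha}.
\end{align}
Note that $0<\beta\le1$, $(2\Delta)^\beta=2$ and $\lambda\ge q\ge3$.

For $\bw=(\ba,s)$ with $s>0$, let $\rho=\ba/s$. Let $D$ be the Euclidean distance from $\rho$ to the ball $Z=\{\rho':\|\rho'\|_p\le\delta\}$, and let $H(\rho)=\cosh(\lambda D)-1$. The penalty is
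\begin{align}\label{equ:phi}
\phi(\bw)=s^\beta H(\rho)+(\Delta/s)^\beta+s^{-q}+(s/\Delta)^q .
\end{align}
Call its terms $\phi_1,\dots,\phi_4$. Either $\phi_2$ or $\phi_4$ is at least $1$, so $\phi\ge1$.

No feasible starting point is known, so we give every observation an artificial extra depth $t\in(0,1]$. With $\be_1,\be_2,\be_3$ the standard basis, define
\begin{align}
\bw_e=\bM_e\bB_e\bx+t\be_3,\qquad \Phi=\sum_{e}\phi(\bw_e).
\end{align}
The algorithm starts from $\bx=\mathbf 0$ and $t=1$. It alternates between shrinking $(\bx,t)$, and reducing $\Phi$ with $t$ fixed.

If $\bw_e=(\ba,s)$, the \emph{gradient} and \emph{capacity} of observation $e$ are
\begin{align}
\bg_e=\bM_e^\top\nabla\phi(\bw_e),\qquad \omega_e=c\chi\lambda\,\phi(\bw_e)/s .
\end{align}
The factor $1/s$ makes the capacity measure displacements relative to the current depth.

We store copies $\hat\bw_e,\hat\bg_e,\hat\omega_e$ of these quantities, together with $\hat\phi_e=\phi(\hat\bw_e)$ and $\hat\Phi=\sum_e\hat\phi_e$. We also keep three instances $\cD_1,\cD_2,\cD_3$ of the structure in Property~\ref{prop:cuts}, one for each coordinate. All three use the capacities $\hat\omega_e$. In $\cD_k$, observation $e=(i,j)$ contributes $(\hat\bg_e)_k$ to $\gamma_j$ and its negative to $\gamma_i$. The $k$-th coordinates of $\bx$ are represented as their values when $\cD_k$ was built, plus $\xi$ times its vector $y$. A toggle thus translates a set of cameras and points by $(\xi/U)\be_k$.

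To \emph{refresh} an observation, we read its two endpoints and recompute its stored values. We then delete and reinsert its edge in all three structures, and update $\gamma$ accordingly. This takes $O(1)$ operations. Algorithm~\ref{alg:test} lists the whole procedure.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\REQUIRE Observations $\cX$, depth ratio $\Delta$, level $\delta\in[0,1]$, accuracy $\epsilon$.
\STATE $\bx\leftarrow\mathbf 0$, $t\leftarrow1$.
\WHILE{$t>\epsilon/20$}
\STATE $\bx\leftarrow(1-1/q)\bx$, $t\leftarrow(1-1/q)t$.\label{step:shrink}
\STATE Recompute all stored values, and build $\cD_1,\cD_2,\cD_3$.
\WHILE{some $\cD_k$ exposes $\Gamma/U\le-3\xi$}\label{step:inner}
\STATE Toggle $\cD_k$, and refresh every reported observation.
\ENDWHILE
\STATE If $\hat\Phi>\Lambda$, return \textsc{infeasible}.\label{step:fail}
\ENDWHILE
\RETURN $\bx$.
\end{algorithmic}
\caption{Level test for the known rotation problem~\eqref{equ:krot}.}
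\label{alg:test}
\end{algorithm}

\subsection{Convergence to Within $\epsilon$ of the Minimum}\label{sec:conv}

Our main result is as follows.

\begin{theorem}\label{thm:main}
Under the assumptions of Sec.~\ref{sec:background}, Algorithm~\ref{alg:test} runs in time $m^{1+o(1)}/\epsilon^2$. If it returns \textsc{infeasible}, then $\delta_\Delta(\cX)>\delta$. Otherwise, its output has positive depths, depth ratio at most $2\Delta$, and error at most $\delta+\epsilon$.

Consequently, if $\delta_\Delta(\cX)\le1$, then in deterministic time $m^{1+o(1)}/\epsilon^2$ we can compute an $\bx$ with positive depths, depth ratio at most $2\Delta$, and
\begin{align}\label{equ:bound}
\max_{e\in\cX}r_e(\bx)\le\delta_\Delta(\cX)+\epsilon .
\end{align}
\end{theorem}

The proof occupies this subsection and the next. We first show that one capacity controls the variation of the penalty in all directions.

\begin{lemma}\label{lem:stable}
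There is an absolute constant $c\ge1$ for which the following holds. Suppose that $\|\rho\|\le2$ at $\bw_e$. Then $\|\bg_e\|\le\omega_e$. If $\bB_e\bx$ changes by $\bz$ with $\omega_e\|\bz\|\le1$, then the new values satisfy $s'>0$ and
\begin{align}
\phi(\bw_e')\le2\phi(\bw_e),\qquad \|\bg_e'-\bg_e\|\le\omega_e^2\|\bz\| .
\end{align}
\end{lemma}
\begin{proof}
Let $\bar\rho$ be the projection of $\rho$ onto $Z$. The function $D^2/2$ has the $1$-Lipschitz gradient $\rho-\bar\rho$. We have $H=h(D^2/2)$ for a smooth function $h$, with $h'=\lambda\sinh(\lambda D)/D$ and $D^2h''=\lambda^2\cosh(\lambda D)-h'\ge0$. Hence $\nabla H$ is locally Lipschitz, and
\begin{align}
\|\nabla H\|\le\lambda(1+H),\qquad \|\nabla^2H\|\le D^2h''+h'=\lambda^2(1+H),
\end{align}
the latter almost everywhere. Also, $s^\beta\le2\max(1,\phi_4)\le2\phi$, so $s^\beta(1+H)\le3\phi$. All exponents of $s$ in~\eqref{equ:phi} are at most $\lambda$ in absolute value. As a function of $(\rho,\ln s)$, the penalty therefore has first derivatives $O(\lambda\phi)$ and second derivatives $O(\lambda^2\phi)$.

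Now fix $\bw_e=(\ba,s)$, and consider the ball of radius $s/2$ around it. There, the depth is at least $s/2$ and $\|\rho\|\le5$. The change of variables thus has first derivatives $O(1/s)$ and second derivatives $O(1/s^2)$. By the chain rule, there is an absolute constant $c'\ge1$ such that, in this ball,
\begin{align}
\|\nabla\phi\|\le c'\lambda\phi/s,\qquad \|\nabla^2\phi\|\le c'\lambda^2\phi/s^2\quad\text{almost everywhere}.
\end{align}
Take $c=2c'$. Then $\|\bg_e\|\le\omega_e$. On the smaller ball of radius $s/(c\lambda)$, the value of $\ln\phi$ is within $1/2$ of $\ln\phi(\bw_e)$. So there $\phi\le2\phi(\bw_e)$, and $\nabla\phi$ has Lipschitz constant at most $(c\lambda/s)^2\phi(\bw_e)$. Since $\phi\ge1$, we have $\|\bM_e\bz\|\le\chi/\omega_e\le s/(c\lambda)$, so $\bw_e'$ is in the smaller ball. Finally,
$\|\bg_e'-\bg_e\|\le\chi^2(c\lambda/s)^2\phi(\bw_e)\|\bz\|\le\omega_e^2\|\bz\|$.
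\end{proof}

The next lemma is the core of the argument. It is a quantitative counterpart of the pseudoconvexity of the reprojection error~\cite{olsson}. It shows that the rate of descent towards any feasible point is proportional to the weighted length of the move, however different the two depths are.

\begin{lemma}\label{lem:descent}
Suppose that $\bw_e=(\ba,s)$ has $s\ge1/2$ and $\|\rho\|\le2$. If $\bw_e+\bM_e\bz\in\cF$, then
\begin{align}\label{equ:descent}
\bg_e^\top\bz+\kappa\,\omega_e\|\bz\|_1\le50-\tfrac12\beta\phi(\bw_e).
\end{align}
\end{lemma}
\begin{proof}
Write $\bw^*=\bw_e+\bM_e\bz=s^*(\rho^*,1)$ and $\theta=s^*/s$. In the direction $\bw^*-\bw_e$, the derivative of $\ln s$ is $\theta-1$, and that of $\rho$ is $\theta(\rho^*-\rho)$. We bound the four quantities
\begin{align}
E_k=\nabla\phi_k^\top(\bw^*-\bw_e)+\beta(1+\theta)\phi_k .
\end{align}

Since $\rho^*\in Z$, we have $(\rho-\bar\rho)^\top(\rho^*-\rho)\le-D^2$. Together with $v\sinh v\ge2(\cosh v-1)$, this gives $\nabla H^\top(\rho^*-\rho)\le-2H$. Therefore
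\begin{align}
E_1\le\big(\beta(\theta-1)-2\theta+\beta(1+\theta)\big)\phi_1=2(\beta-1)\theta\phi_1\le0 .
\end{align}
Next, $E_2=2\beta\phi_2\le2(2\Delta)^\beta=4$. The last two quantities are
\begin{align}
E_3=\big[2\beta+(q-\beta)(1-\theta)\big]\phi_3,\qquad
E_4=\big[2\beta+(q+\beta)(\theta-1)\big]\phi_4 .
\end{align}
From $1\le s^*\le\Delta$ we get $\phi_3\le\theta^q$ and $\phi_4\le\theta^{-q}$. Put $\theta_0=(q+\beta)/(q-\beta)$, so that $\theta_0^q\le\exp(2q/(q-1))\le\exp(3)<21$.
\begin{itemize}
\item If $\theta\le1$, then $E_3\le(2+q(1-\theta))\exp(-q(1-\theta))\le2$. The bracket in $E_4$ is at most $2$, and is positive only if $1/\theta<\theta_0$. Hence $E_4\le42$.
\item If $\theta\ge1$, then $E_4\le2(1+q(\theta-1))\theta^{-q}\le2$ by Bernoulli's inequality. The bracket in $E_3$ is at most $2$, and is positive only if $\theta<\theta_0$. Hence $E_3\le42$.
\end{itemize}
Summing the four bounds yields
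\begin{align}\label{equ:slope}
\bg_e^\top\bz\le50-\beta(1+\theta)\phi(\bw_e).
\end{align}
Since $\|\rho\|$ and $\|\rho^*\|$ are at most $2$, we have $\|\bw^*-\bw_e\|\le3s(1+\theta)$. Thus $\|\bz\|_1\le6\chi s(1+\theta)$, and
$\kappa\omega_e\|\bz\|_1\le\frac12\beta(1+\theta)\phi(\bw_e)$.
Adding this to~\eqref{equ:slope} proves~\eqref{equ:descent}.
\end{proof}

Both lemmas apply whenever $\Phi\le8\Lambda$. Indeed, $\phi_3,\phi_4\le8\Lambda$ and the choice of $q$ give $4/5\le s\le5\Delta/4$. Then $\phi_1\le8\Lambda$ gives $\exp(\lambda D)\le2+20\Lambda\le(8\Lambda)^2$, so $\lambda D\le2q/5$. Hence every $\bw_e$ satisfies
\begin{align}\label{equ:range}
\tfrac45\le s\le\tfrac54\Delta,\qquad D\le\epsilon/2,\qquad \|\rho\|\le\sqrt2\,\delta+D\le2 .
\end{align}

Define the \emph{drift} $\bd_e$ of an observation by $\bw_e=\hat\bw_e+\bM_e\bd_e$. Whenever the condition in Step~\ref{step:inner} is tested, all reported observations have been refreshed. By Property~\ref{prop:cuts}, each coordinate of $\hat\omega_e\bd_e$ is then at most $\xi/2$ in absolute value, and so
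\begin{align}\label{equ:drift}
\hat\omega_e\|\bd_e\|\le\xi .
\end{align}

\begin{lemma}\label{lem:progress}
Throughout Algorithm~\ref{alg:test} we have $\Phi\le8\Lambda$, and every toggle reduces $\Phi$ by at least $\xi^2$.
\end{lemma}
\begin{proof}
We use induction over the steps. By the induction hypothesis, all stored values were computed at moments when~\eqref{equ:range} held.

Let $\bz\in\mathbb R^{3n}$ be the displacement made by a toggle. By~\eqref{equ:cut},
\begin{align}
\sum_e\hat\bg_e^\top\bB_e\bz=\xi\Gamma/U\le-3\xi^2,\qquad \sum_e\hat\omega_e\|\bB_e\bz\|\le\xi .
\end{align}
With~\eqref{equ:drift}, this shows that each drift has norm at most $2\xi/\hat\omega_e$ along the segment from $\bx$ to $\bx+\bz$. Lemma~\ref{lem:stable}, applied at $\hat\bw_e$, gives $\|\bg_e-\hat\bg_e\|\le2\xi\hat\omega_e$ on that segment. Integrating, the change in $\Phi$ is at most $-3\xi^2+2\xi^2=-\xi^2$.

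Just before Step~\ref{step:shrink}, we have $\Phi\le2\Lambda$. Initially this holds because $\phi(\be_3)\le4$. Later it holds because Step~\ref{step:fail} was passed, and $\Phi\le2\hat\Phi$ by Lemma~\ref{lem:stable}. Step~\ref{step:shrink} multiplies every $\bw_e$ by $1-1/q$. This preserves $\rho$, and multiplies each term of $\phi$ by at most $(1-1/q)^{-q}\le4$.
\end{proof}

When no further toggle is available, the stored values have the following two properties.

\begin{lemma}\label{lem:cert}
At Step~\ref{step:fail}, every $\by\in\mathbb R^{3n}$ satisfies
\begin{align}\label{equ:stall}
\Big|\sum_e\hat\bg_e^\top\bB_e\by\Big|\le\frac\kappa6\sum_e\hat\omega_e\|\bB_e\by\|_1 .
\end{align}
Moreover, given any $\bx^*$, put $\by=(1-t)\bx^*-\bx$. For every $e$ with $\bM_e\bB_e\bx^*\in\cF$,
\begin{align}\label{equ:valid}
\hat\bg_e^\top\bB_e\by+\kappa\hat\omega_e\|\bB_e\by\|_1\le b_e:=51-\tfrac12\beta\hat\phi_e .
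\end{align}
\end{lemma}
\begin{proof}
Each structure exposes $\Gamma/U>-3\xi$, so the minimum in~\eqref{equ:cut} exceeds $-3\alpha\xi=-\kappa/6$. Apply this to the three coordinates of $\by$ and add. Doing the same for $-\by$ gives~\eqref{equ:stall}.

For~\eqref{equ:valid}, note that $\be_3\in\cF$ and that $\cF$ is convex. Hence
\begin{align}
\hat\bw_e+\bM_e(\bd_e+\bB_e\by)=(1-t)\bM_e\bB_e\bx^*+t\be_3\in\cF .
\end{align}
Apply Lemma~\ref{lem:descent} at $\hat\bw_e$ with $\bz=\bd_e+\bB_e\by$. By~\eqref{equ:drift} and $\|\hat\bg_e\|\le\hat\omega_e$, removing $\bd_e$ changes the left side of~\eqref{equ:descent} by at most $\xi+\sqrt3\kappa\xi\le1$.
\end{proof}

We can now verify both outcomes of Algorithm~\ref{alg:test}.

Suppose that it returns \textsc{infeasible} although $\delta_\Delta(\cX)\le\delta$. Let $\bx^*$ be a minimiser of~\eqref{equ:krot}, and sum~\eqref{equ:valid} over all $e$. The left side is nonnegative by~\eqref{equ:stall}. The right side is at most $51m-\beta\Lambda/2<0$, which is a contradiction.

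Suppose instead that it returns $\bx$. Then $t\le\epsilon/20$ and~\eqref{equ:range} holds. The true depths $s-t$ lie in $[3/4,5\Delta/4]$, so their ratio is less than $2\Delta$. Also, $\|\rho\|_p\le\delta+\sqrt2D\le\delta+3\epsilon/4\le2$. Therefore
\begin{align}
r_e(\bx)=\|\rho\|_p\Big(1+\frac t{s-t}\Big)\le\delta+\frac{3\epsilon}4+\frac{2\epsilon}{15}\le\delta+\epsilon .
\end{align}

\subsection{Runtime Analysis and Bisection}\label{sec:runtime}

The outer loop runs $O(q\log(20/\epsilon))=O(\log^2m)$ times. By Lemma~\ref{lem:progress}, the number of toggles in each round is at most
\begin{align}
\frac{8\Lambda}{\xi^2}=O\Big(\frac{m\,\alpha^2\chi^4q^2}{\beta^3\epsilon^2}\Big)=\frac{m^{1+o(1)}}{\epsilon^2}.
\end{align}
Note that this count depends on $\Delta$ only through its logarithm. By~\eqref{equ:range}, $1\le\hat\phi_e\le8\Lambda$ and $\|\hat\bg_e\|\le\hat\omega_e$, the capacities and the entries of $\gamma$ are in the ranges that Property~\ref{prop:cuts} requires. A toggle causes $m^{o(1)}$ refreshes on average, and each refresh takes amortised time $m^{o(1)}$. The total time is thus $m^{1+o(1)}/\epsilon^2$.

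To obtain~\eqref{equ:bound}, run the test with accuracy $\epsilon/2$. Start with $\delta_{\rm lo}=0$ and $\delta_{\rm hi}=1$; the test succeeds at level $1$ because $\delta_\Delta(\cX)\le1$. Repeatedly test the midpoint. On success it replaces $\delta_{\rm hi}$, and on failure it replaces $\delta_{\rm lo}$. Thus $\delta_{\rm lo}\le\delta_\Delta(\cX)$ always holds. After $O(\log(2/\epsilon))$ tests, $\delta_{\rm hi}-\delta_{\rm lo}\le\epsilon/2$. The reconstruction returned at level $\delta_{\rm hi}$ then satisfies
\begin{align}\label{equ:lo}
\max_{e\in\cX}r_e(\bx)\le\delta_{\rm lo}+\epsilon .
\end{align}
This completes the proof of Theorem~\ref{thm:main}.\qed

A relative bound, as in~\cite{zc}, follows. Suppose that $\delta^*=\delta_\Delta(\cX)\le1$, and let $0<\eta\le1$ satisfy $\eta\delta^*\ge m^{-O(1)}$. Halve $\epsilon$ until $\epsilon\le\eta\delta_{\rm lo}$. Since $\delta_{\rm lo}\ge\delta^*-\epsilon$, this happens by the time $\epsilon\le\eta\delta^*/2$. We obtain error at most $(1+\eta)\delta^*$ in time $m^{1+o(1)}/(\eta\delta^*)^2$.

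\section{Coreset Approximation}\label{sec:coreset}

A support set of size $O(n)$ exists by Helly's theorem~\cite{amenta}, but the usual way to find one is to solve the problem exactly. We obtain a slightly larger set from the approximate solution.

\begin{theorem}\label{thm:coreset}
Let $\bx$ be the reconstruction computed in~\eqref{equ:bound}, under the same assumptions. In additional time $\tilde O(m/\epsilon)$, a randomised algorithm finds, with probability at least $1-1/n$, a set $\cC\subseteq\cX$ of size $O(n\log n)$ such that
\begin{align}\label{equ:coreset}
\max_{e\in\cX}r_e(\bx)\le\delta_\Delta(\cC)+\epsilon .
\end{align}
\end{theorem}

In words, the error of $\bx$ on all the data exceeds the optimum on $\cC$ by at most $\epsilon$. We do not claim that every minimiser on $\cC$ fits the remaining observations.

\subsection{Construction of the Coreset}

If no test failed during bisection, then $\delta_{\rm lo}=0$, and any one observation will do. Otherwise, take the stored values from the failure at level $\delta=\delta_{\rm lo}$. By~\eqref{equ:lo}, it suffices to find $\cC$ with $\delta_\Delta(\cC)>\delta$.

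Let $\bA$ have one block $\bA_e$ for each observation, consisting of the six rows
\begin{align}
(\hat\bg_e\pm\kappa\hat\omega_e\be_k)^\top\bB_e,\qquad k=1,2,3 .
\end{align}
Write $e(i)$ for the observation to which row $i$ belongs. Translations do not affect $\bA\by$, so we fix one vertex at the origin and drop its columns. Since $\|\hat\bg_e\|\le\hat\omega_e$,
\begin{align}\label{equ:precond}
2\kappa^2\hat\omega_e^2\,\bB_e^\top\bB_e\preceq\bA_e^\top\bA_e
=\bB_e^\top\big(6\hat\bg_e\hat\bg_e^\top+2\kappa^2\hat\omega_e^2\mathbf I\big)\bB_e
\preceq8\hat\omega_e^2\,\bB_e^\top\bB_e .
\end{align}
The graph is connected, so $\bA$ has full column rank.

\begin{lemma}\label{lem:lewis}
With probability at least $1-1/(4n)$, in time $\tilde O(m/\epsilon)$ we can compute $v\in\mathbb R^m_{>0}$ such that $\sum_ev_e=O(n)$ and the Lewis weights of $\bA$ satisfy $\tau_i\le256\,v_{e(i)}$.
\end{lemma}
\begin{proof}
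We use a block form of the iteration of Cohen and Peng~\cite{cp}. Define
\begin{align}
\bQ(v)=\sum_e\bA_e^\top\bA_e/v_e,\qquad T(v)_e=\big(\operatorname{tr}\bA_e\bQ(v)^{-1}\bA_e^\top\big)^{1/2}.
\end{align}
The map $T$ is monotone and homogeneous of degree $1/2$. It therefore contracts the distance $\|\ln v-\ln v'\|_\infty$ by a factor of two. Start from $v=\mathbf 1$. The distance $d$ between $v$ and $T(v)$ is then $O(\log m)$, because $\|\bA_e\|_F^2/\|\bA\|_F^2\le T(\mathbf 1)_e^2\le6$. If we replace $v$ by an approximation of $T(v)$ within a factor of two, the new distance is at most $\ln2+(d+\ln2)/2$. After $O(\log\log m)$ replacements, $v/16\le T(v)\le16v$. At this point,
\begin{align}
\sum_ev_e\le256\sum_eT(v)_e^2/v_e=256\cdot3(n-1).
\end{align}
Let $\mu=\max_i\tau_i/v_{e(i)}$. Then $\sum_k\ba_k\ba_k^\top/\tau_k\succeq\bQ(v)/\mu$, so $\tau_i^2\le\mu T(v)_{e(i)}^2\le256\mu v_{e(i)}^2$ for every $i$. Hence $\mu\le256$.

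It remains to approximate $T(v)$. We have $T(v)_e=\|\mathbf W^{-1/2}\bA\bQ(v)^{-1}\bA_e^\top\|_F$, where $\mathbf W=\operatorname{diag}(v_{e(i)})$. As in~\cite{ss}, multiplying on the left by a random projection with $O(\log m)$ rows estimates all these norms, with high probability, from $O(\log m)$ linear solves in $\bQ(v)$. By~\eqref{equ:precond}, $\bQ(v)$ has condition number $O(\kappa^{-2})$ relative to three copies of the grounded graph Laplacian with weights $\hat\omega_e^2/v_e$. Laplacian systems can be solved to inverse polynomial accuracy in time $\tilde O(m)$~\cite{st}. Preconditioned Chebyshev iteration therefore takes time $\tilde O(m/\kappa)=\tilde O(m/\epsilon)$ per solve.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coreset}]
Sample rows as in Property~\ref{prop:sample}, with $f=1/(4n)$ and
\begin{align}
\pi_i=c_1\log(4n)\,\big(v_{e(i)}+1/m+\hat\phi_{e(i)}/\hat\Phi\big),
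\end{align}
where $c_1=O(1)$ is sufficiently large. There are $O(n\log n)$ draws. Let $\cC$ consist of the observations that have a sampled row.

The entries of $\bA\by$ sum to $6\sum_e\hat\bg_e^\top\bB_e\by$. Pairing the rows with opposite signs shows that $\|\bA\by\|_1\ge2\kappa\sum_e\hat\omega_e\|\bB_e\by\|_1$. By~\eqref{equ:stall}, the sum of the entries is thus at most $\frac12\|\bA\by\|_1$ in absolute value. So the positive and negative parts of $\bA\by$ each carry between $1/4$ and $3/4$ of its $\ell_1$ norm. Property~\ref{prop:sample}, applied to $\by$ and $-\by$, gives
\begin{align}\label{equ:balanced}
\sum_i\nu_i(\bA\by)_i^-\le\tfrac78\|\bA\by\|_1\le7\sum_i\nu_i(\bA\by)_i^+\qquad\text{for all }\by .
\end{align}

The sums $\sum_i\nu_i$ and $\sum_i\nu_i\hat\phi_{e(i)}$ have means $6m$ and $6\hat\Phi$. A single draw contributes at most a fraction $1/(c_1\log(4n))$ of either mean. By the Chernoff bound, with probability at least $1-1/(2n)$,
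\begin{align}\label{equ:chernoff}
\sum_i\nu_i\le12m,\qquad \sum_i\nu_i\hat\phi_{e(i)}\ge3\hat\Phi .
\end{align}

Assume that all these events occur, and suppose that $\delta_\Delta(\cC)\le\delta$. By~\eqref{equ:valid}, there is a $\by$ with $(\bA\by)_i\le b_{e(i)}$ for every sampled row. The function $\psi(v)=7v^+-v^-=v+6v^+$ is increasing, and $\psi(b_e)\le357-\beta\hat\phi_e/2$. Using~\eqref{equ:balanced}, \eqref{equ:chernoff} and $\hat\Phi>\Lambda$, we get
\begin{align}
0\le\sum_i\nu_i\psi\big((\bA\by)_i\big)\le\sum_i\nu_i\psi(b_{e(i)})\le4284m-4500m<0 .
\end{align}
This contradiction shows that $\delta_\Delta(\cC)>\delta$.
\end{proof}

\subsection{Size of the Coreset}\label{sec:size}

Take $\mathbf K_i=\mathbf R_i=\mathbf I$ for all cameras. A \emph{link} from camera $i$ to camera $j$ with vector $\bv\in\mathbb R^2$ is a new scene point, observed at $\bv$ by $i$ and at $-\bv$ by $j$. Let $\bar\bx_i$ denote the first two coordinates of $\bx_i$. Suppose that the two observations have depths $s,s'>0$ and errors at most $\epsilon$. Subtracting their projection equations gives
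\begin{align}\label{equ:link}
\bar\bx_j-\bar\bx_i=\ell(\bv+\mathbf n),\qquad \ell=s+s'>0,\qquad \|\mathbf n\|_\infty\le\epsilon .
\end{align}
We call $\ell$ the \emph{length} of the link. Conversely, if $\bx_j-\bx_i=(\ell\bv,0)$ with $\ell>0$, then the point $\bx_i+\frac\ell2(\bv,1)$ has zero error and depth $\ell/2$ in both cameras.

Form a \emph{ring} of $k\ge2$ cameras, each linked to the next with vector $(\eta,0)$, where $0<\eta\le1$. Here $n=m=2k$. If all errors were below $\eta$, then by~\eqref{equ:link} the first coordinate would increase all the way around the ring, which is impossible. Error $\eta$ is achieved with all cameras at the origin and all points at $\be_3$. On the other hand, every proper subset of the observations is a forest, and can be fitted exactly with all depths equal to $1$. For $\epsilon<\eta$, inequality~\eqref{equ:coreset} thus requires all $n$ observations.

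\section{Hardness of High Accuracy}

We now show that the polynomial dependence on $1/\epsilon$ reflects a real obstacle.

\begin{theorem}\label{thm:hard}
Fix $a>0$. Let $\bA\by\le\bb$ be an integer system with a solution in $[0,1]^k$. Suppose that $\bA$ has $N$ nonzero entries and no zero row or column, and that all entries of $\bA$ and $\bb$ are at most $N^a$ in absolute value. In time $O(N\log N)$ we can construct numbers $\Delta,1/\epsilon\le N^{O(1)}$ and a known rotation instance such that:
\begin{enumerate}
\item there are $O(N\log N)$ observations, all rotations and intrinsics are the identity, and all image coordinates lie in $\{-1,0,1\}$;
\item $\delta_\Delta(\cX)=0$;
\item any reconstruction with positive depths and error at most $\epsilon$ yields, in time $O(N)$, a point $\by\in[0,1]^k$ with $\bA\by\le\bb+N^{-a}\mathbf 1$.
\end{enumerate}
\end{theorem}

The first step of the proof reduces the system to additions, as in the hardness results for two-commodity flows and trusses~\cite{itai,kz,dkz}. The second step is a version of von Staudt's classical construction of a sum from parallel lines.

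\begin{proof}
\emph{Reduction to additions.} Introduce a unit variable $h$, and variables $z_j$ that stand for $(1+y_j)h$. The constraints become
\begin{align}
\sum_jA_{ij}z_j\le\Big(b_i+\sum_jA_{ij}\Big)h,\qquad h\le z_j,\qquad z_j\le2h .
\end{align}
Move negative terms across, and add $h$ to both sides. Each constraint then reads $F\le G$, where $F$ and $G$ are nonzero linear forms with nonnegative integer coefficients. Let $R=N^{O(1)}$ bound the sum of the coefficients of each form, and put $T=\lceil17RN^a\rceil$. Replace each constraint by $TF+\sigma=TG+h$, with its own slack variable $\sigma$.

Compute both sides by repeated doubling and adding. Every addition creates a new variable, except that the last additions on the two sides share their result. This produces $J=O(N\log N)$ equations of the form $u+v=w$. A feasible $\by$ gives an exact solution with $h=1$ and all variables in $[1,\Delta]$, where $\Delta=2TR+1$.

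Put $\epsilon=1/(1000JT)$. Suppose that positive values satisfy
\begin{align}\label{equ:add}
|w-u-v|\le60\epsilon(u+v)
\end{align}
for every equation, and scale them so that $h=1$. Relative errors compound over at most $J$ additions, and $((1+60\epsilon)/(1-60\epsilon))^J\le1+1/T$. Hence $TF\le(1+1/T)(TG+1)$, and so $F\le G+(G+2)/T$. For the box constraints, this gives first $z_j\le2+5/T\le3$ and then $z_j\ge1-6/T$. Thus $G\le3R$ in every constraint. Let $y_j$ be $z_j-1$, clipped to $[0,1]$. Clipping changes each row by at most $12R/T$. The total violation is at most $(3R+2+12R)/T\le N^{-a}$.

\emph{Realisation by cameras.} Create a camera $O$. For each variable $u$, create a camera $P_u$ and a link $O\to P_u$ with vector $(1,0)$. The length of this link is the value of $u$. For each equation $u+v=w$, create two new cameras $Q$ and $S$, and five links with the vectors
\begin{align}
O\to Q:(0,1),\quad P_v\to Q:(-1,1),\quad P_u\to S:(0,1),\quad Q\to S:(1,0),\quad P_w\to S:(-1,1).
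\end{align}
Call their lengths $\ell_1,\dots,\ell_5$. An exact solution of the additions is realised in a horizontal plane by $O=(0,0)$, $P_u=(u,0)$, $Q=(0,v)$ and $S=(u,v)$. Every length is then the value of a variable, so $\delta_\Delta(\cX)=0$.

Conversely, consider a reconstruction with positive depths and error at most $\epsilon$. Let $\Sigma=u+v+w+\ell_1+\dots+\ell_5$. Apply~\eqref{equ:link} around the cycles $OP_vQ$, $OP_uSQ$ and $OP_uSP_w$. Each of the six numbers
\begin{align}
v-\ell_2,\quad \ell_2-\ell_1,\quad u-\ell_4,\quad \ell_3-\ell_1,\quad u-w+\ell_5,\quad \ell_3-\ell_5
\end{align}
is then at most $\epsilon\Sigma$ in absolute value. So $\ell_2,\ell_1,\ell_3,\ell_5$ differ from $v$ by at most $1,2,3,4$ times $\epsilon\Sigma$, respectively, and $|w-u-v|\le5\epsilon\Sigma$. It follows that $\Sigma\le3u+6v+16\epsilon\Sigma$. Hence $\Sigma\le12(u+v)$, which proves~\eqref{equ:add}.
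\end{proof}

A runtime of $m^{1+o(1)}\epsilon^{-o(1)}$ in Theorem~\ref{thm:main} would therefore solve all such linear programs in time $N^{1+o(1)}$. The same holds for a factor-two approximation in time $m^{1+o(1)}$. To see this, attach to $O$ a ring of two cameras with $\eta=\epsilon/2$, which makes the optimum exactly $\epsilon/2$. Thus, unless sparse linear programming takes almost-linear time, the relative bound in Sec.~\ref{sec:runtime} must depend on $\delta^*$.

\section{Dealing with Outliers}

Outlier removal schemes such as those in~\cite{simoutlier,zc} alternate between solving the problem and deleting observations. With Algorithm~\ref{alg:test}, all the solves together obey the time bound for one.

\begin{theorem}\label{thm:outlier}
Fix $\delta\in[0,1]$, under the assumptions of Sec.~\ref{sec:background}. Whenever Step~\ref{step:fail} would return \textsc{infeasible}, let an arbitrary adaptive rule delete at least one observation, and resume at Step~\ref{step:inner}. Then a deletion is requested only when the remaining set $\cX'$ has $\delta_\Delta(\cX')>\delta$. On the observations that survive, the output has positive depths, depth ratio at most $2\Delta$, and error at most $\delta+\epsilon$. The total time, excluding the rule itself, is $m^{1+o(1)}/\epsilon^2$.
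\end{theorem}
\begin{proof}
Keep the parameters~\eqref{equ:params} at their initial values. A deletion takes $O(1)$ operations on the structures, and removes a positive term from $\Phi$ and from $\hat\Phi$. Lemma~\ref{lem:progress} and the bound on the number of toggles are therefore unchanged. Step~\ref{step:fail} takes constant time, because $\hat\Phi$ is maintained. The arguments of Sec.~\ref{sec:conv} do not use connectivity, and they need only that at most $m$ observations remain.
\end{proof}

The theorem bounds the cost of the process. It does not guarantee that the deleted observations are true outliers.

\section{Conclusions and Open Questions}

For well-conditioned cameras, polynomially bounded depth ratio and optimal error at most one, the known rotation problem can be solved to any fixed additive accuracy in almost-linear time. A certifying coreset of nearly optimal size comes within the same time bound. At inverse polynomial accuracy, the problem is as hard as sparse linear programming.

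Several questions remain:
\begin{itemize}
\item Can the factor $1/\epsilon^2$ be reduced to $1/\epsilon$? Can the cuts be found by a structure that is simple enough for practical use?
\item Theorem~\ref{thm:outlier} handles deletions. Can a near-optimal reconstruction also be maintained under insertions, as in SLAM, at a similar total cost?
\item Is almost-linear time possible with no bound on the depth ratio?
\end{itemize}

\end{document}
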